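# Lower Complexity Bounds for Three-Term Conjugate Gradient Methods That Keep the Quasi-Newton Equation under Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three-term conjugate gradient directions are often made to satisfy the quasi-Newton equation in the hope of faster convergence. We study all descent methods whose direction lies in the span of the current gradient, the last step and the last gradient difference, and which at each iteration either satisfy this equation or restart. Line searches are exact, the objective is smooth and strongly convex with condition number $\kappa$, and the dimension may grow with $\kappa$.

First, every deterministic method of this kind needs $\Omega(\kappa^{2/3})$ iterations in the worst case to halve the optimality gap, however it uses past iterates, values and gradients. Second, $\Omega(\kappa)$ iterations are needed if the coefficients come from a fixed formula in the inner products of the three vectors and obey a sign condition on the momentum. Here the constant depends on the formula. The second bound has the order of steepest descent and is therefore sharp. Without the quasi-Newton equation, a method that knows the Lipschitz constant needs only $O(\sqrt\kappa)$ iterations in the same span.

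**Key words:** *three-term conjugate gradient method, quasi-Newton equation, conjugacy condition, lower complexity bound, convex interpolation*

**Mathematics Subject Classification:** *65K05, 90C25, 90C53, 90C60*

## 1 Introduction

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. For $f\in\mathcal F_{\mu,L}$ we consider the problem
$$f^*=\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$
A conjugate gradient (CG) method produces iterates
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_0=-g_0,\tag{1.2}$$
where $g_k=\nabla f(x_k)$. We write $y_k=g_{k+1}-g_k$. The steplength is commonly required to satisfy the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\, g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|,\tag{1.3}$$
with $0<\rho<\sigma<1$. The search is exact if $g_{k+1}^Ts_k=0$.

A three-term method takes $d_{k+1}$ in the span of $g_{k+1}$, $s_k$ and $y_k$. A standard way to choose the coefficients is the Dai–Liao condition [4]
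$$d_{k+1}^Ty_k=-t\,g_{k+1}^Ts_k.\tag{1.4}$$
For $t=0$ this is the conjugacy condition of Hestenes and Stiefel (HS) [11]. For $t=1$ it expresses the quasi-Newton equation. Such conditions guide the memoryless BFGS method [20] and the methods of [1, 3, 10].

Dong and Han [7] push this principle further. They switch between two three-term directions that both satisfy the quasi-Newton equation, keep the HS parameter nonnegative as in [8, 19], and restart when necessary. Their aim is to accelerate the iteration by retaining curvature information. This raises a question about the design principle itself: *can any choice of such directions, with any rule for switching and restarting, accelerate in the worst case?*

To measure speed, we ask for how many iterations one can have
$$f(x_k)-f^*\ge\tfrac12\big(f(x_0)-f^*\big).\tag{1.5}$$
The answer is $O(\kappa)$ for steepest descent and $O(\sqrt\kappa)$ for Nesterov's method [16]. The latter order can also be obtained by mixing CG steps with accelerated steps [12]. The closest negative results that we know are the following.

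- Nemirovski and Yudin [15] gave slow examples for particular classical CG formulas. Das Gupta et al. [5] computed examples, of up to four iterations, on which the Polak–Ribière–Polyak and Fletcher–Reeves methods do not beat steepest descent. For the heavy-ball method with coefficients fixed in advance, see [9, 14].

- Kuruzov et al. [13] proved an $\Omega(\kappa\log(1/\varepsilon))$ bound for methods that minimize exactly over a subspace containing the gradient and built from a bounded window. A single line search does not have this property, and Sect. 5 shows that their bound does not extend to all three-term line search methods.

- In two variables, conjugacy determines the search direction. This fact underlies the nonconvex counterexamples of Powell [18], Dai [2] and Diao [6], and we use it too. In higher dimension a conjugate three-term direction has a free parameter at each iteration.

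We prove two bounds that hold however this parameter is used, within the stated classes. Both concern exact line searches, in a dimension that grows with $\kappa$.

Theorem 3.4 gives $\Omega(\kappa^{2/3})$ for every deterministic three-term method that satisfies (1.4) or restarts. The method may use the data of all past iterates and may know $\mu$ and $L$. The steps in the example satisfy (1.3) for all $\rho\le0.1$, which includes the value used in [7].

Theorem 4.4 gives the sharp order $\Omega(\kappa)$ for every fixed memoryless formula of this kind that uses no function values and obeys a sign condition. No continuity or boundedness of the formula is assumed.

The paper is organized as follows. Sect. 2 defines the two classes and gives two tools. Sects. 3 and 4 prove the lower bounds. Sect. 5 shows that $O(\sqrt\kappa)$ is attainable once (1.4) is dropped, and Sect. 6 concludes.

## 2 Three-Term Secant Methods

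All line searches are exact from now on. Hence (1.4) reads $d_{k+1}^Ty_k=0$ for every $t$.

**Definition 2.1.** A *three-term secant method* is an iteration (1.2) in which
$$d_{k+1}\in\operatorname{span}\{g_{k+1},s_k,y_k\},\qquad g_{k+1}^Td_{k+1}<0,\tag{2.1}$$
and
$$d_{k+1}^Ty_k=0\quad\text{or}\quad d_{k+1}\text{ is a multiple of }-g_{k+1}\ \text{(a restart)}.\tag{2.2}$$
The direction may be any deterministic function of $n,\mu,L$ and of $x_j,f(x_j),g_j$ for $j\le k+1$.

**Definition 2.2.** A *memoryless secant formula* $\Phi$ assigns to every triple $(g_k,g_{k+1},s_k)$ with $g_k^Ts_k<0=g_{k+1}^Ts_k$ and $g_{k+1}\ne0$ a direction
$$d_{k+1}=\beta' g_{k+1}+\beta s_k+\beta''y_k$$
satisfying (2.1) and (2.2). The coefficients are arbitrary functions of the Gram matrix of the triple, subject to the sign condition
$$\beta\ge0\quad\text{if }g_{k+1}^Ty_k\ge0\text{ and }g_{k+1},s_k,y_k\text{ are linearly independent}.\tag{2.3}$$

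**Remark 2.3.** With exact searches, both algorithms of [7] reduce to the HS direction with a restart test, so they are memoryless secant formulas. So are the memoryless Broyden directions
$$-g_{k+1}+g_{k+1}^Ty_k\Big(\phi\,\frac{s_k}{s_k^Ty_k}+(1-\phi)\frac{y_k}{\|y_k\|^2}\Big),\qquad\phi\ge0.$$
Another example is the Kaczmarz-type projection of $s_k/|g_k^Ts_k|$ onto $\{d: g_k^Td=g_{k+1}^Td=-1\}$. The class is closed under switching and restarting by any test on the Gram matrix.

For a descent direction $d$ at a gradient $g$, put
$$\pi(g,d)=-\frac{g^Td}{\|d\|^2}\,d.$$
This is a positive multiple of $d$, and $g+\pi(g,d)$ is orthogonal to $d$.

**Lemma 2.4.** *Let $d_{k+1}$ satisfy (2.1) and (2.2).*

(i) *If $s_k$ is a positive multiple of $-g_k$, then $d_{k+1}$ is a restart or a positive multiple of $-g_k/\|g_k\|^2-g_{k+1}/\|g_{k+1}\|^2$.*

(ii) *If $y_k$ is parallel to $s_k$, in particular if $g_{k+1}=g_k+\pi(g_k,d_k)$, then $d_{k+1}$ is a restart.*

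*Proof.* In both cases the span in (2.1) is a plane containing $y_k\neq0$. It therefore contains exactly one line orthogonal to $y_k$. Since $g_{k+1}^Ts_k=0$, this line is spanned by the stated vector in (i), and by $g_{k+1}$ in (ii). □

Part (ii) says that one step with isotropic curvature erases all momentum. The difficulty is to repeat such steps many times on one convex function.

For data $(x_i,g_i,f_i)$, $0\le i\le K$, define
$$D_{ij}=f_j-f_i-g_i^T(x_j-x_i).$$

**Lemma 2.5.** *Suppose that $L\ge2\mu>0$ and*
$$D_{ij}\ge\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2\quad\text{for all }i,j.\tag{2.4}$$
*Then some $f\in\mathcal F_{\mu,L}$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. Moreover, (1.5) holds whenever $f_0-f_k\le(f_0-f_K)/2$.*

*Proof.* By [21, Theorem 4], such an $f$ exists if and only if, for all $i,j$,
$$D_{ij}\ge\frac{\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2-2(\mu/L)(g_i-g_j)^T(x_i-x_j)}{2(1-\mu/L)}.$$
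This follows from (2.4), because the denominator is at least $1$ and $(g_i-g_j)^T(x_i-x_j)=D_{ij}+D_{ji}\ge0$. The last assertion follows from $f^*\le f_K$. □

In our constructions, $s_k$ is a positive multiple of the direction chosen by the method, and $g_{k+1}^Ts_k=0$. By strict convexity, the method applied to the interpolant then reproduces the data.

We compute $D_{ij}$ step by step. For a vector $w$, put $S_l(w)=w^Ts_l+f_l-f_{l+1}$. Then
$$D_{ij}=\sum_{l=j}^{i-1}S_l(g_i)\quad(j<i),\qquad D_{ij}=-\sum_{l=i}^{j-1}S_l(g_i)\quad(j>i).\tag{2.5}$$

## 3 Complexity Analysis for Arbitrary Coefficients

In this section $c,C>0$ and the constants in $O(\cdot)$ are absolute. Let $Q$ be a large constant, fixed at the end of the argument, and let $H\ge Q$ be an integer. Put
$$N=H^4,\qquad Z=QH,\qquad b(r)=\lceil r/H^2\rceil.$$
Note that $Z^{-1}\le Q^{-2}$.

Take orthonormal vectors $e_0,\dots,e_{H^2},\xi_0,\dots,\xi_N$. In a further orthogonal subspace take unit vectors $n_1,\dots,n_N$ with $n_r^Tn_{r+1}=-1/4$ and $n_r^Tn_t=0$ for $|r-t|\ge2$. Their Gram matrix is at least $I/2$, so the dual basis satisfies $\|\sum_{t\in J}n_t^*\|^2\le2|J|$ for every index set $J$. Define
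$$G_r=\Big(\frac12+\frac{N-r}{20N}\Big)e_0+\frac1{20H}\sum_{b>b(r)}e_b,\qquad\delta_r=\|G_r\|^2\qquad(0\le r\le N).$$
Then $1/4\le G_r^TG_t\le0.305$ for all $r,t$, and
$$G_r^TG_t-\delta_t\ge\frac{t-r}{40N}\quad(t\ge r),\qquad \delta_t-G_r^TG_t\ge\frac{r-t}{40N}\quad(t\le r).\tag{3.1}$$

Let $m_0=Z\xi_0+4G_0$. For $1\le r\le N$ let $v_r=n_r+G_r$ and
$$m_r=Z\xi_r+4G_r-3\Big(20He_{b(r)}+\sum_{t<r,\ b(t)=b(r)}n_t^*\Big).$$
The vector in parentheses has norm $O(H)$. Its inner product with $v_t$ is $1$ if $t<r$ and $0$ otherwise. Hence
$$m_r^Tv_t=4G_r^TG_t-3\cdot\mathbf 1_{t<r},\qquad m_r^Tm_t=Z^2\big(\mathbf 1_{r=t}+O(Q^{-2})\big).\tag{3.2}$$

**Construction 3.1.** Fix a three-term secant method. Start at $x_0=0$ with $f_0=0$ and gradient $u_0=m_0$. Round $r=1,\dots,N$ begins at a point with gradient $u=u_{r-1}$, where the direction is a positive multiple of $-u$.

**Step a.** Take the step $-u/\|u\|^2$ and decrease the value by $1/8$. Return the gradient
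$$p_r=v_r-\frac{v_r^Tu}{\|u\|^2}u.$$

**Step b.** By Lemma 2.4(i), the method chooses a positive multiple of
$$z_r=-p_r-\theta_r\frac{\|p_r\|^2}{\|u\|^2}u,\qquad\theta_r\in\{0,1\}.$$
Take the step $z_r$ and decrease the value by $\delta_r-1/8$. Return the gradient
$$h_r=m_r-\frac{m_r^Tz_r}{\|z_r\|^2}z_r.$$

**Step c.** If the method restarts, put $\pi_r=0$ and $u_r=h_r$, and take no step. Otherwise let $d$ be its direction and put $\pi_r=\pi(h_r,d)$. Take the step $\pi_r/Z^2$, decrease the value by $\|\pi_r\|^2/(2Z^2)$, and return $u_r=h_r+\pi_r$. By Lemma 2.4(ii), the next direction is a restart.

If a step is taken in Step c, conjugacy gives $d^Th_r=d^Tp_r$. So in all cases
$$\pi_r^Tp_r=\pi_r^Th_r=-\|\pi_r\|^2,\qquad\|\pi_r\|\le\|p_r\|\le\|v_r\|.\tag{3.3}$$

**Lemma 3.2.** *Let $Q$ be large and $r\ge1$. Each $w\in\{h_r,u_r\}$ has the form*
$$w=m_r+\gamma v_r+O(Z^{-1})m_r+O(Z^{-1})u_{r-1},\qquad-2\le\gamma\le\tfrac12,\tag{3.4}$$
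*and satisfies*
$$\|w-m_r\|\le3,\qquad|w^Tv_t|\le5\quad\text{for all }t.\tag{3.5}$$
*Moreover, for some $\gamma'$ with $|\gamma'|\le1.01$,*
$$z_r=-v_r+O(Z^{-2})u_{r-1},\qquad\pi_r=\gamma'v_r+O(Z^{-1})m_r+O(Z^{-1})u_{r-1}.\tag{3.6}$$

*Proof.* The bounds (3.5) hold for $u_0=m_0$. Assume them for $u_{r-1}$. Then $p_r=v_r+O(Z^{-2})u_{r-1}$, which gives the formula for $z_r$.

By (3.2), we have $m_r^Tz_r=-4\delta_r+O(Q^{-2})$. Also $\|z_r\|^2=1+\delta_r+O(Q^{-2})$. So $\|h_r-m_r\|\le1.2$, and $h_r$ has the form (3.4) with
$$\gamma=-\frac{4\delta_r}{1+\delta_r}+O(Q^{-2})\in[-0.95,-0.79].$$

By (2.1), $\pi_r$ lies in the span of $v_r$, $m_r$ and $u_{r-1}$. The pairwise cosines of these three vectors are $O(Q^{-2})$. Together with $\|\pi_r\|\le\|v_r\|\le1.15$, this gives the formula for $\pi_r$. It also gives (3.4) for $u_r$ and the first bound in (3.5).

Finally, (3.2) and (3.4) give $|w^Tv_t|\le2+2(1.305)+O(Z^{-1})\le5$. □

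**Lemma 3.3.** *Let $Q$ be large and $\ell=|i-j|\ge1$. Unless $x_i$ and $x_j$ are the two ends of a Step c,*
$$D_{ij}\ge c\,(1+\ell^2/N).\tag{3.7}$$

*Proof.* Write $S_t^a,S_t^b,S_t^c$ for the terms of (2.5) that belong to round $t$.

**Case (i)** $g_i=p_r$. By Lemma 3.2, up to errors $O(Z^{-2})$,
$$S_t^a=\tfrac18,\qquad S_t^b=-\tfrac18-n_r^Tn_t+(\delta_t-G_r^TG_t),\qquad S_t^c=0.$$

A forward sum starts with $S_r^b$. Its terms $\pm1/8$ add up to at most $0$, and its terms $-n_r^Tn_t$ add up to at most $-3/4$.

A backward sum starts with $S_r^a$. Its terms $\pm1/8$ and $-n_r^Tn_t$ add up to at least $1/8$, because $-n_r^Tn_{r-1}=1/4$.

If the sum contains $k$ steps of type b, then (3.1) gives in both directions
$$D_{ij}\ge\frac18+\frac{k(k-1)}{80N}-O(\ell/Z^2).$$
Now $\ell\le3k+2$ and $\ell/Z^2=Q^{-2}\ell/\sqrt N\le Q^{-2}(1+\ell^2/N)$. This proves (3.7) for large $Q$.

**Case (ii)** $g_i=w\in\{h_r,u_r\}$. This includes $w=u_0$, with $\gamma=0$ and $\pi_0=0$. All terms $S_t^c$ are $O(Q^{-2})$. For $t\ne r+1$ we have $w^Tu_{t-1}=O(Q^{-2}Z^2)$. So for these $t$, up to errors $O(Q^{-2})$,
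$$S_t^a=\tfrac18,\qquad S_t^b=\delta_t-\tfrac18-(4+\gamma)G_r^TG_t-\gamma\,n_r^Tn_t+3\cdot\mathbf 1_{t<r}.$$

Consider first the backward sums. For $t<r$ the last formula gives $S_t^b\ge1$. For $t=r$ we use $h_r^Tz_r=0$ and, by (3.3), $\pi_r^Tz_r=\|\pi_r\|^2+O(Z^{-1})$. These give $S_r^b\ge1/8-O(Q^{-2})$. Thus every term of type a or b in a backward sum is at least $1/9$.

Next consider the forward sums. Since $w^Tu_r=\|u_r\|^2$, we have $S_{r+1}^a=-7/8$. Also $u_r^Tz_{r+1}\le0$. By (3.6) and $|v_r^Tv_{r+1}|\le0.055$, we have $|\pi_r^Tz_{r+1}|\le0.06$. Hence $S^b_{r+1}\le1/4$. For $t\ge r+2$, the bounds $4+\gamma\ge2$ and (3.1) give $S_t^b\le-3/8+O(Q^{-2})$.

In both directions it follows that $D_{ij}\ge c\ell$, unless the sum consists of $S_r^c$ alone. Since $1\le\ell\le3N$, this implies (3.7). □

**Theorem 3.4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$. For every three-term secant method with exact line searches, there are $f\in\mathcal F_{\mu,L}$ in dimension $O(\kappa^{2/3})$ and a starting point such that (1.5) holds for all $k\le c\kappa^{2/3}$. The steps with these indices satisfy (1.3) for every $\rho\le0.1$ and every $\sigma$.*

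*Proof.* Fix $Q$ so that Lemmas 3.2 and 3.3 hold. In Construction 3.1 we have $\|g_i-g_j\|\le3Z$ and $\|x_i-x_j\|\le2|i-j|$. Hence (3.7) implies (2.4) with $L_0=CZ^2$ and $\mu_0=1/(CN)$, for a large $C$.

For the two ends of a Step c,
$$D_{ij}=D_{ji}=\frac{\|\pi_r\|^2}{2Z^2},\qquad\|g_i-g_j\|=\|\pi_r\|,\qquad\|x_i-x_j\|=\frac{\|\pi_r\|}{Z^2},$$
so (2.4) holds there too. These estimates apply to every initial part of the construction. Thus the method only ever sees data of a function in the class.

Choose the largest $H$ with $L_0/\mu_0=C^2Q^2H^6\le\kappa$. Then $N\ge c\kappa^{2/3}$. Run the construction with all steps and all decreases multiplied by $L_0/L$. The data then satisfy (2.4) for $(\mu,L)$.

The total decrease is at least $N$ times the decrease in any single step. So Lemma 2.5 gives (1.5) for $k\le N/2$.

Finally, the ratio $(f_k-f_{k+1})/|g_k^Ts_k|$ equals $1/8$ in Step a and $1/2$ in Step c. In Step b it is at least $(\delta_r-1/8)/(1+\delta_r)\ge0.1$. The second condition in (1.3) holds because the steps are exact. □

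## 4 A Sharp Bound for Memoryless Formulas

Fix a memoryless secant formula $\Phi$. In this section constants may depend on $\Phi$. Call $\Phi$ *slow* if there is $c>0$ such that both of the following hold for all large $\kappa$.

- **(S1)** For some $f\in\mathcal F_{\mu,L}$ with $L/\mu\le\kappa$ and some $x_0$, (1.5) holds for all $k\le c\kappa$.
- **(S2)** For some such $f$ and $x_0$, (1.5) holds for all $k\le c\kappa/\log^2\kappa$, and these steps satisfy (1.3) for all $\rho\le c/\log^2\kappa$.

A *run* is a sequence $(x_k,g_k)$, without function values, in which $g_k\ne0$, $g_{k+1}^Ts_k=0$, and $s_k$ is a positive multiple of the direction prescribed by (1.2) and $\Phi$. A run remains a run under any change of inner product that preserves the Gram matrices of the triples $(g_k,g_{k+1},s_k)$. We use this freedom to insert correlations that $\Phi$ cannot see.

Call an infinite run *ordered* if, for some $c_0>0$,
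$$g_i^T(x_j-x_i)\le0\quad(j<i),\qquad g_i^T(x_j-x_i)\le-c_0\quad(j>i).\tag{4.1}$$
Call a family of vectors *stable* if all its finite Gram matrices lie between $cI$ and $CI$ for some $c,C>0$.

The next two lemmas turn two kinds of ordered runs into hard functions. We then show that every formula has a run of one of the two kinds.

**Lemma 4.1.** *Suppose that $\Phi$ has an ordered run whose gradients are stable. Suppose also that $s_l=-\sum_{t\in\{l-1,l\}}w_{lt}g_t$, where $w_{lt}\ge0$ and $c\le\sum_tw_{lt}\le C$. Then $\Phi$ is slow.*

*Proof.* Stop the run at index $N$. Put $\gamma_i=\eta(1-i/(2N))$, where $\eta>0$ is small and independent of $N$. Define
$$\langle g_i,g_t\rangle=g_i^Tg_t+\gamma_i\gamma_t\mathbf 1_{|i-t|\ge3},\qquad f_l-f_{l+1}=\sum_tw_{lt}\gamma_t^2.$$
The added matrix is $\gamma\gamma^T$ minus a band matrix of norm at most $5\eta^2$. So this is an inner product. It preserves the Gram matrices of all triples. We compute $D_{ij}$ in this inner product.

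For $j<i$, (2.5) and (4.1) give
$$D_{ij}\ge\sum_{l=j}^{i-1}\sum_tw_{lt}\gamma_t\big(\gamma_t-\gamma_i\mathbf 1_{|i-t|\ge3}\big).$$
The term with index $l$ is at least $c\eta^2(i-l)/N$, and the term $l=i-1$ is at least $c\eta^2$.

For $j>i$,
$$D_{ij}\ge c_0+\sum_{l=i}^{j-1}\sum_tw_{lt}\gamma_t\big(\gamma_i\mathbf 1_{|i-t|\ge3}-\gamma_t\big).$$
The terms with $l\le i+3$ are $O(\eta^2)$, and the others are at least $c\eta^2(l-1-i)/N$.

Fix a small $\eta$. Then $D_{ij}\ge c(1+|i-j|^2/N)$ for $i\ne j$. Gradients and steps are bounded, so (2.4) holds with $L=C$ and $\mu=1/(CN)$. All decreases lie between two positive constants. Hence Lemma 2.5 gives (1.5) for $k\le cN$, and (1.3) holds with a constant $\rho$. Taking $N$ proportional to $\kappa$ gives (S1) and (S2). □

**Lemma 4.2.** *Suppose that $\Phi$ has an ordered run in a direct sum $E_0\oplus E_1\oplus\cdots$ with the following properties.*

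(a) *The spaces $E_r$ have bases of the same finite size whose union is stable. For some $q\ge2$, the shift from each basis to the next maps $g_k$ to $g_{k+q}$ and $s_k$ to $s_{k+q}$.*

(b) *We have $g_k,s_k\in E_0$ for $k\le q-2$, and $g_{q-1},s_{q-1}\in E_0\oplus E_1$.*

(c) *A shift-invariant linear functional $\omega$ is positive on every nonzero $E_r$-component of every gradient, and $\omega(x_q-x_0)=0$.*

(d) *A shift-invariant linear functional $\chi$ is nonnegative on every $E_r$-component of every step, and $\chi(x_q-x_0)=1$.*

*Then $\Phi$ is slow.*

*Proof.* **Phase 1.** (A new inner product.) Stop the run at index $qN$. Let $\eta>0$ be small and independent of $N$. In Phase 3 we choose auxiliary vectors $U_r,W_r$, $0\le r\le N$, of norm at most $\eta$, such that
$$W_r^TU_t=\varepsilon\operatorname{sign}(r-t),\qquad|U_r^TU_t|\le\vartheta\le\eta\varepsilon\qquad(r\ne t).\tag{4.2}$$
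Here $0<\varepsilon\le\eta^2$.

For $v\in E_r$ put $Pv=\omega(v)W_r+\chi(v)U_r$, and extend $P$ linearly. For $u\in E_t$ and $v\in E_r$ with $t\le r$, define
$$\langle u,v\rangle=u^Tv+\begin{cases}0,&r-t\le1,\\ \eta\,\chi(u)\omega(v),&r-t=2,\\ (Pu)^TPv,&r-t\ge3,\end{cases}$$
and extend this to a symmetric bilinear form.

In the given basis, the correction is $P^TP$ plus a band matrix of norm $O(\eta)$. By stability, the form is an inner product. By (b), it preserves the Gram matrices of all triples.

**Phase 2.** (The interpolation inequalities.) Let $i<j$, and put $\ell=j-i$, $r=\lfloor i/q\rfloor$ and $r'=\lfloor j/q\rfloor$. Write
$$x_j-x_i=\sum_{t=r}^{r'}v_t,\qquad v_t\in E_t.$$
The $v_t$ are bounded and satisfy $\chi(v_t)\ge0$. Call $t$ *full* if $r<t<r'$. For such $t$, shift invariance gives $\omega(v_t)=0$ and $\chi(v_t)=1$, so $Pv_t=U_t$.

Consider $\langle g_i,x_j-x_i\rangle$. Each full $t\ge r+4$ contributes the correction $-\varepsilon\omega(g_i)+O(\eta\varepsilon)$. This is at most $-c_1\varepsilon$ for a fixed $c_1>0$. There are at least $\ell/q-5$ such indices. Each of the at most five other indices contributes $O(\eta)$.

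Put $f_k=-k\delta$ with $\delta=c_1\varepsilon/(2q)$. By (4.1), for small $\eta$,
$$D_{ij}\ge-\delta\ell+c_0-O(\eta)+c_1\varepsilon(\ell/q-5)\ge\delta\ell.$$

Now consider $\langle g_j,x_j-x_i\rangle$. Let $g\in E_a$ be a nonzero component of $g_j$, so that $a\in\{r',r'+1\}$. Its corrections are as follows.

- The index $t=a-2$, if present, contributes $\eta\chi(v_t)\omega(g)\ge0$.
- Each full $t\le a-3$ contributes $\varepsilon\omega(g)+O(\eta\varepsilon)\ge0$.
- If $r\le a-3$, the index $t=r$ contributes $O(\eta^2)$. In that case $a-2$ is full, and its contribution $\eta\omega(g)$ is larger.

So the total correction is nonnegative, and (4.1) gives $D_{ji}\ge\delta\ell$.

The gradients are bounded in the new norm, and
$$\langle x_j-x_i,x_j-x_i\rangle\le C\ell+\|P(x_j-x_i)\|^2\le C'\ell(1+\vartheta N).$$
Therefore (2.4) holds with $L=C/\varepsilon$ and $\mu=\varepsilon/(C(1+\vartheta N))$, after enlarging $C$. By Lemma 2.5, (1.5) holds for $k\le qN/2$, with
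$$L/\mu=O\big((1+\vartheta N)/\varepsilon^2\big).\tag{4.3}$$
The steps satisfy (1.3) for $\rho\le c\varepsilon$.

**Phase 3.** (Two choices in (4.2).) With orthonormal vectors $e_0,\dots,e_N$, take
$$U_r=\eta e_r,\qquad W_r=\frac{\eta}{\sqrt N}\sum_t\operatorname{sign}(r-t)\,e_t.$$
Then $\varepsilon=\eta^2/\sqrt N$ and $\vartheta=0$. So (4.3) gives $L/\mu=O(N)$, which proves (S1).

For (S2) we use the standard dyadic factorization of a triangular matrix. Let $N+1=2^m$, and take orthonormal vectors $e_J$ indexed by the proper dyadic subintervals $J$ of $\{0,\dots,N\}$. Let $J'$ be the sibling of $J$, and put
$$U_r=\eta^2m^{-3/2}\sum_{J\ni r}e_J,\qquad W_r=\eta\,m^{-1/2}\sum_{J\ni r}\pm e_{J'},$$
with the plus sign when $J'$ lies to the left of $J$.

Each $t\ne r$ lies in exactly one of these siblings. So (4.2) holds with $\varepsilon=\eta^3/m^2$ and $\vartheta=\eta\varepsilon$. Now (4.3) gives $L/\mu=O(N\log^2N)$, which proves (S2). □

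It remains to find a suitable run. Suppose that the step $-\alpha g$, with $\|g\|=a$, leads to a gradient of norm $b$ orthogonal to $g$. Call $(a,b,\alpha)$ *restarting* if $\Phi$ then restarts. Otherwise $\Phi$ takes the second direction in Lemma 2.4(i).

We test $\Phi$ on a *probe* with parameter $a\in\{1,3\}$. Put $\lambda=1/9$. Take mutually orthogonal vectors $g_0,g_1,\nu$ with $\|g_0\|=a$, $\|g_1\|=3$ and $\|\nu\|^2=1-\lambda^2(9+a^2)$. Set
$$s_0=-\alpha_0g_0,\qquad s_1=-(g_0+\lambda a^2g_1),\qquad g_2=\lambda(g_1-g_0)+\nu.$$
This is the beginning of a run if $(a,3,\alpha_0)$ is not restarting. We have
$$\|g_2\|=1,\qquad g_2^Tg_1=1,\qquad g_2^Tg_0=-\lambda a^2,\qquad g_2^Ts_1=g_2^Ty_1=0.\tag{4.4}$$

Let $z=-(g_0+\theta\nu)$, where $\theta=\lambda a^2/\|\nu\|^2$. Then $z$ is orthogonal to $g_1$ and $g_2$, and $z^Ts_1=-z^Tg_0=a^2$. The vectors of the three-term span that are orthogonal to $y_1$ form the plane spanned by $g_2$ and $z$. Hence $\Phi(g_1,g_2,s_1)$ is a positive multiple of
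$$-g_2+\tau_az,\qquad\tau_a\ge0.\tag{4.5}$$
The sign follows from (2.3), since $z^Td_2=\beta z^Ts_1$. The number $\tau_a$ does not depend on $\alpha_0$.

**Lemma 4.3.** *Suppose that, for some $a\in\{1,3\}$, we have $\tau=\tau_a>0$ and no triple $(a,3,\alpha)$ is restarting. Then $\Phi$ is slow.*

*Proof.* **Phase 1.** (A displacement in which $g_1$ has a positive coefficient.) Start the probe at $x_0=0$, with
$$\alpha_0=2\lambda T,\qquad s_2=T(-g_2+\tau z).$$
Let $V=\operatorname{span}\{g_0,g_1,g_2\}$, and let $\omega_0$ be the coefficient of $g_1$ in this basis. Then $\omega_0(z)=\theta\lambda$. Fix $T$ so large that $\alpha_0\ge3$ and
$$\omega_0(x_3)=T\tau\theta\lambda-\lambda a^2>0.$$

The inner products with the three steps are:

| | $s_0$ | $s_1$ | $s_2$ |
|---|---|---|---|
| $g_0$ | $-2\lambda Ta^2$ | $-a^2$ | $Ta^2(\lambda-\tau)$ |
| $g_1$ | $0$ | $-a^2$ | $-T$ |
| $g_2$ | $2\lambda^2Ta^2$ | $0$ | $-T$ |
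| $z$ | $2\lambda Ta^2$ | $a^2$ | $T\tau\,z^Tz$ |

Thus, for $i\le2$ and $j\le3$, the number $g_i^T(x_j-x_i)$ is negative if $j>i$ and nonpositive if $j<i$. Since $2\lambda^2a^2<1$, we also have
$$(-g_2+tz)^T(x_3-x_j)\ge0\qquad(t\ge0,\ j\le3).\tag{4.6}$$
Put $F=\alpha_0+2+T\tau$.

**Phase 2.** (Return to a restart at norm $a$.) Below, a *new* vector is one orthogonal to all vectors used before. Let $g_3$ be a new vector of small norm $\zeta$.

If $\Phi$ restarts at $g_3$, put $\pi=0$ and $h_0=g_3$. Otherwise (2.2) and (2.3) show that its direction is a positive multiple of
$$d=-g_3+\zeta^2w,\qquad w=-g_2+tz,\quad t\ge0.$$
In that case put $\pi=\pi(g_3,d)=\varphi d$, where $\varphi=1/(1+\zeta^2\|w\|^2)$. Take the step $3F\pi$ and return the gradient
$$h_0=g_3+\pi=(1-\varphi)g_3+\varphi\zeta^2w.\tag{4.7}$$
By Lemma 2.4(ii), $\Phi$ restarts there. In both cases $h_0\ne0$, $h_0^T\pi=0$ and $\|h_0\|^2+\|\pi\|^2=\zeta^2$.

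Let $b_0=\|h_0\|$, and define $b_{i+1}>0$ by
$$b_{i+1}^4=a^2(b_i^2+b_{i+1}^2).$$
Then $a\le b_i\le\sqrt2\,a$ for $i\ge1$. If every $(b_i,b_{i+1},1)$ is restarting, then orthogonal gradients of norms $b_1,b_2,\dots$ with steps $s_k=-g_k$ form a run. Lemma 4.1 applies to it, and we are done.

Otherwise let $m$ be the first index for which $(b_m,b_{m+1},1)$ is not restarting. Take the steps $-h_0,\dots,-h_m$, where the intermediate gradients $h_1,\dots,h_m$ are new vectors of norms $b_1,\dots,b_m$. Write $h=h_m$ and $b=b_{m+1}$.

After the step $-h$, return a gradient $g'$ of norm $b$. If $m\ge1$, let $g'$ be a new vector. If $m=0$, let it be $\pi$ plus a new vector. In both cases $g'\perp h$. The last step and the last gradient are
$$s_{q-1}=-3F\Big(h+\frac{\|h\|^2}{b^2}g'\Big),\qquad g_q=\lambda'(g'-h),\qquad\lambda'=\frac{b^2}{\|h\|^2+b^2}.$$

Then $g_q^Ts_{q-1}=0$ and $\|g_q\|=a$. The vector $g_q-g'$ is parallel to $s_{q-1}$, so $\Phi$ restarts at $x_q$. Also $g_q\perp V$. For $m=0$ this holds because $g'-h$ is a new vector minus $g_3$.

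**Phase 3.** (The block is ordered.) Put $\bar x=x_q-Fg_q$. We claim that, for small $\zeta$,
$$g_i^T(x-x_i)<0\qquad\big(i<q,\ x\in\{x_{i+1},\dots,x_q,\bar x\}\big),\tag{4.8}$$
$$g_i^T(x_i-x_j)\ge0\qquad(j<i\le q),\tag{4.9}$$
$$0\le-g_0^Tx_j\le Fa^2,\qquad0\le g_q^T(x_q-x_j)\le\alpha_0a^2\qquad(j\le q).\tag{4.10}$$

The projections onto $V$ of the points after $x_3$, including $\bar x$, lie within $(9F+1)\zeta$ of $x_3$. This bound does not depend on $t$ or $m$. So Phase 1 gives (4.8) for $i\le2$, and also the first part of (4.10).

For the other gradients in (4.8), we list the inner products with the successive later steps, ending with $\bar x-x_q$.

- For $h_i$ with $i<m$, they are $-\|h_i\|^2$ followed by zeros.
- For $h$, they are $-\|h\|^2$, $-3F\|h\|^2$ and $F\lambda'\|h\|^2$.
- For $g'$, they are $-3F\|h\|^2$ and $-F\lambda'b^2$.
- For $g_3$, when $\pi\ne0$, they begin with $-3F\|\pi\|^2$ and $-\|h_0\|^2$. If $m\ge1$, the rest vanish. If $m=0$, the next is $-3F\|h_0\|^2(1-\|\pi\|^2/b^2)\le-2F\|h_0\|^2$, and the last is $F\lambda'(\|h_0\|^2+\|\pi\|^2)$.

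Since $\lambda'<1$, all partial sums are negative. This proves (4.8).

We turn to (4.9), which Phase 1 gives for $i\le2$. New vectors are orthogonal to all earlier steps. For $h_0$, and for $g'$ when $m=0$, the inequality follows from $h_0^T\pi=g'^Th_0=0$, $g'^T\pi\ge0$ and $\pi^T(x_3-x_j)\ge0$ for $j\le3$. The last of these follows from (4.6).

The gradient $g_q$ has inner product $\lambda'\|h\|^2$ with the step $-h$. If $m=0$, it has inner product $3F\lambda'\|\pi\|^2$ with the step $3F\pi$. It is orthogonal to all other steps. These numbers are nonnegative, and their sum is at most $2a^2+3F\zeta^2\le\alpha_0a^2$. This completes (4.9) and (4.10).

**Phase 4.** (Repeating the block.) Join isometric copies of the block, identifying the last point and gradient of each copy with the first point and gradient of the next. Let $X_r$ be the span of the gradients of copy $r$. Place $X_r\ominus g_{qr}$, the orthogonal complement of $g_{qr}$ in $X_r$, orthogonally to all earlier copies. This gives an infinite run. Since $g_q\perp g_0$, we have $X_r\perp X_t$ for $|r-t|\ge2$.

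Project the iterates onto the affine space $x_{qr}+X_r$, and use the notation of the block in that copy. By (4.10), all later iterates project into the segment $[x_q,\bar x]$, and all earlier iterates project into $[x_0,x_1]$. So (4.8) and (4.9) imply (4.1).

Let $E_r$ have as its basis the $r$th copy of $g_0,g_1,g_2,g_3,h_1,\dots,h_m$. Together with $g_{q(r+1)}$, these vectors form a basis of $X_r$. The spaces $X_r\ominus g_{q(r+1)}$ are mutually orthogonal and span the whole run. Choose the same orthonormal basis in each of them. The changes of basis in both directions are banded and periodic, hence bounded. This proves stability, and so Lemma 4.2(a) holds.

Condition (b) follows from (4.7) and $g'=h+g_q/\lambda'$. The coefficient of $g_3$ is nonpositive in every step and negative in $x_q$. A negative multiple of this coefficient, extended to all copies by the shift, is therefore a functional $\chi$ as in (d).

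It remains to find $\omega$. In every copy put
$$\omega(g_1)=1,\qquad\omega(g_3)=\xi',\qquad\omega=\xi\ \text{ on the other basis vectors}.$$
For $\xi=\xi'=0$, the functional $\omega$ acts on $X_0$ as $\omega_0$ composed with the projection onto $V$. So $\omega(x_q)=\omega_0(x_3)+O(F\zeta)>0$, provided that $\zeta$ was chosen small enough.

Now fix $\xi>0$ so small that $\omega(z)>0$, and that $\omega(x_q)>0$ when $\xi'=2\xi$. Then increase $\xi'$ until $\omega(x_q)=0$. This is possible because $g_3$ has a negative coefficient in $x_q$.

If $\pi\ne0$, we have $\omega(w)\ge-\xi$ and $\varphi\zeta^2\le1-\varphi$. So (4.7) gives
$$\omega(h_0)\ge(1-\varphi)(\xi'-\xi)>0.$$
Every nonzero component of a gradient is a positive multiple of a basis vector or of a copy of $h_0$. Thus (c) holds, and Lemma 4.2 applies. □

**Theorem 4.4.** *Let $\Phi$ be a memoryless secant formula as in Definition 2.2, used with exact line searches. There is $c_\Phi>0$ such that, for every sufficiently large $\kappa$, there are $f\in\mathcal F_{\mu,L}$ with $L/\mu\le\kappa$ and a starting point for which*
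$$f(x_k)-f^*\ge\tfrac12\big(f(x_0)-f^*\big)\qquad\text{for all }k\le c_\Phi\,\kappa.$$
*Statement (S2) holds as well.*

*Proof.* We show that $\Phi$ is slow.

**Case (i)** Some $(3,3,\alpha)$ is restarting. Orthogonal gradients of norm $3$ with steps $-\alpha g_k$ form a run, and Lemma 4.1 applies.

**Case (ii)** The hypothesis of Lemma 4.3 holds. Then that lemma applies.

**Case (iii)** Neither of these holds. Then no $(3,3,\alpha)$ is restarting, and $\tau_3=0$. There are two possibilities.

- No $(1,3,\alpha)$ is restarting. Then $\tau_1=0$. We repeat the probe with $a=1$ and $\alpha_0=1$, using each $g_2$ as the next $g_0$.
- Some $(1,3,\alpha)$ is restarting. We run the probe with $a=3$ and $\alpha_0=\alpha$, take the step $-\alpha g_2$ to a gradient of norm $3$, and repeat.

In both, define the Gram matrix of the gradients by their norms and by (4.4) within each probe, and set all other off-diagonal entries to zero. After normalizing the gradients, the absolute off-diagonal row sums are at most $2/3$. So such vectors exist and are stable. By (4.5) they form a run.

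For $l<i$ we have $g_i^Ts_l\ge0$. For $l\ge i$, the only positive products are those of the first gradient of a probe with the steps that contain its $g_2$. The successive nonzero products of that gradient are $-1,-1,\frac19,\frac19$ in the first possibility, and $-9\alpha,-9,\alpha$ in the second. Hence the run is ordered, and Lemma 4.1 applies. □

**Remark 4.5.** Steepest descent is a memoryless secant formula. It reduces the gap at least by the factor $1-1/\kappa$ in each iteration. So the order $\kappa$ in Theorem 4.4 cannot be improved.

**Remark 4.6.** Let $R$ be the largest distance from the minimizer to a point of the initial level set. Strong convexity gives $f(x_0)-f^*\ge LR^2/(2\kappa)$. Choose $\kappa$ according to a given large $k$. Theorem 3.4 then gives a smooth convex function with $f(x_k)-f^*\ge cLR^2/k^{3/2}$. Theorem 4.4 gives one with $f(x_k)-f^*\ge c'_\Phi LR^2/k$.

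## 5 Comparison with a Method That Drops the Equation

The lower bounds are not caused by the three-term span or by the exact search alone. To show this, we rewrite the accelerated method of Nesterov et al. [17]. The only change is to tilt its gradient step, so that the momentum stays in the span. The potential argument is the usual one.

**Algorithm 5.1.** Set $x=v=x_0$ and $A=0$. Repeat the following cycle while $g=\nabla f(x)\ne0$.

**Step 1.** Let $d=-g+\|g\|(v-x)/\|v-x\|$, or $d=-g$ if $v=x$. Obtain $x'$ by an exact search along $d$.

**Step 2.** Find $a>0$ with $2La^2=A+a$. Put $A^+=A+a$ and $v^+=v-ag$.

**Step 3.** If $\nabla f(x')^T(v^+-x')=0$, put $x^+=x'$. Otherwise obtain $x^+$ by an exact search from $x'$ along the descent direction among $\pm(v^+-x')$. Replace $(x,v,A)$ by $(x^+,v^+,A^+)$.

**Proposition 5.2.** *For $f\in\mathcal F_{\mu,L}$, the directions of Algorithm 5.1 satisfy (2.1), and the gap is halved after at most $8\sqrt\kappa+2$ line searches.*

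*Proof.* At the start of each cycle $g^T(v-x)=0$, so $d$ is a descent direction. The vector $v^+-x'$ lies in the span of $g$ and $d$. If Step 3 makes a search, then $v^+-x^+$ is parallel to that step. By induction, all directions satisfy (2.1).

Since $g^Td=-\|g\|^2$ and $\|d\|^2\le2\|g\|^2$, we have $f(x^+)\le f(x)-\|g\|^2/(4L)$. Let $x^*$ be the minimizer. Convexity and $g^T(v-x)=0$ give
$$\tfrac12\|v^+-x^*\|^2\le\tfrac12\|v-x^*\|^2-a\big(f(x)-f^*\big)+\tfrac12a^2\|g\|^2.$$
Hence $A(f(x)-f^*)+\frac12\|v-x^*\|^2$ does not increase.

Also $\sqrt{A^+}-\sqrt A\ge1/\sqrt{8L}$. So after $m$ cycles,
$$f(x)-f^*\le\frac{4L\|x_0-x^*\|^2}{m^2}\le\frac{8\kappa}{m^2}\big(f(x_0)-f^*\big).$$
It suffices to take $m=\lfloor4\sqrt\kappa\rfloor+1$. □

## 6 Conclusions

With exact line searches, three-term directions can halve the optimality gap in $O(\sqrt\kappa)$ iterations. Requiring each direction to satisfy the quasi-Newton equation or to restart raises the worst case to at least order $\kappa^{2/3}$ for every deterministic method. For fixed memoryless formulas with the sign condition (2.3), the best possible order is $\kappa$, that of steepest descent. Switching among such formulas by tests on the current inner products cannot improve this order.

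These are worst-case results in high dimension, and they do not conflict with good performance on test collections. Three questions remain open here:

- Can a secant method that uses its history or function values attain an order below $\kappa$?
- Can (2.3) be removed from Theorem 4.4?
- Does Theorem 4.4 hold with steps that satisfy (1.3) for a fixed $\rho$?
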